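# Relational Marginal Polytopes of Two-Variable Markov Logic Networks: Nearly Tight Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the relational marginal polytope of $m$ fixed, constant-free, two-variable formulas can be on a domain of size $n$. Kuželka's Fourier algorithm constructs it with about $n^{2m}$ calls to a weighted model counting oracle. For every $m\ge3$ we give quantifier-free formulas over unary predicates whose polytope has $\Omega(n^{2m-4})$ vertices and facets for even $n$. We then prove an upper bound of $n^{2m-4+2/m}\operatorname{polylog}n$ for all $m\ge2$, which also holds with counting quantifiers. This is polynomially smaller than Andrews' bound for lattice polytopes. Adding a single cardinality constraint is enough to attain Andrews' bound.

## 1 INTRODUCTION

A Markov logic network (MLN) [21] assigns probabilities to possible worlds according to the numbers of true groundings of a few first-order formulas. The possible expectations of these statistics form the *relational marginal polytope* [17]. Lifted weight learning algorithms use this polytope [15, 16], so the cost of constructing it matters most for formulas that admit lifted inference. The standard such class is the two-variable fragment.

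Kuželka [13] used complex weights to construct the polytope with an oracle for weighted first-order model counting (WFOMC). For $m$ two-variable formulas and a domain of size $n$, his algorithm makes about $n^{2m}$ calls, down from about $n^{2m^2}$ in [16]. It computes every attainable vector of counts, although only the extreme ones are needed. How much could a better algorithm save?

Our first contribution is an example showing that it can save at most a factor of order $n^4$. For every $m\ge3$, we construct quantifier-free formulas over $3m$ unary predicates whose polytope has $\Omega(n^{2m-4})$ vertices and as many facets, for even $n$. Any algorithm that lists either needs that much time, whatever oracle it uses.

Our second contribution is that this example is nearly the worst one. The best earlier bound we know comes from Andrews' theorem, which is sharp for general lattice polytopes. We prove that constant-free two-variable formulas stay polynomially below it, even with counting quantifiers and two-variable hard constraints. The exponents of $n$ compare as follows.

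| Quantity | Exponent |
|---|---|
| Oracle calls in [13] | $2m$ |
| Size, upper bound from Andrews' theorem | $2m-4+\frac4{m+1}$ |
| Size, upper bound up to logarithms (Theorem 2, $m\ge2$) | $2m-4+\frac2m$ |
| Size, lower bound (Theorem 1, $m\ge3$) | $2m-4$ |

For $m=2$ our upper exponent is exact. For $m\ge3$ a gap of $2/m$ remains.

Finally, we show that one cardinality constraint on a binary relation raises the worst-case exponent to exactly that of Andrews. We also turn the size bounds into bounds on the number of calls to an approximate WFOMC oracle.

## 2 BACKGROUND

This section fixes notation and states the known results that we use.

### 2.1 TWO-VARIABLE FORMULAS

A *two-variable formula* is built from unary and binary predicates and equality, using only the variables $x$ and $y$. It has no constants or function symbols. It may contain ordinary quantifiers and counting quantifiers $\exists^{\ge c}$.

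For a possible world $\omega$ on a domain $\Delta$ of size $n\ge2$, let $N(\alpha,\omega)$ be the number of assignments to the free variables of $\alpha$ that satisfy it. For a sentence this is $0$ or $1$.

### 2.2 RELATIONAL MARGINAL POLYTOPES

For a list $\Psi$ of $m$ formulas, let $\mathbf N(\Psi,\omega)$ be the vector of their counts. For a nonempty set $\Omega$ of worlds on $\Delta$, put
$$\operatorname{Supp}(\Psi,\Omega)=\{\mathbf N(\Psi,\omega):\omega\in\Omega\},\qquad P(\Psi,\Omega)=\operatorname{conv}\operatorname{Supp}(\Psi,\Omega).$$
The relational marginal polytope is a coordinatewise rescaling of $P(\Psi,\Omega)$, so we work with the latter. It is a lattice polytope in $[0,n^2]^m$. The *size* of a polytope is its number of vertices plus its number of facets.

We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$. Implied constants may depend on the dimension and the formulas, but not on $n$. The Euclidean norm is $|\cdot|$, and $\mathbb B$ is the unit ball. Spheres carry the uniform probability measure.

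### 2.3 KNOWN RESULTS

**Andrews' bound** ([1]; see [4] for facets). A full-dimensional lattice polytope of volume $V$ in $\mathbb R^m$ has size $O(V^{(m-1)/(m+1)})$. For our polytopes this gives $O(n^{2m(m-1)/(m+1)})$.

**Flatness** [5]. If a convex body in $\mathbb R^m$ contains no integer point, then some nonzero integer linear form varies by $O(1)$ over it.

**John's theorem** [5]. Every convex body $K\subset\mathbb R^m$ satisfies $\mathbf c+E\subseteq K\subseteq\mathbf c+mE$ for some point $\mathbf c$ and some ellipsoid $E$ centred at the origin. The polar ellipsoid $E^\circ$ satisfies $\operatorname{vol}E\cdot\operatorname{vol}E^\circ=(\operatorname{vol}\mathbb B)^2$.

**Voronoi reduction** [22, Chapter 3]. For every $D$ there is a finite set $\mathcal Z\subset\mathbb Z^D$ with the following property. Every positive semidefinite integer $D\times D$ matrix is, for some $U\in GL_D(\mathbb Z)$, a nonnegative combination of the matrices $(U\mathbf z)(U\mathbf z)^\top$ with $\mathbf z\in\mathcal Z$. (The singular case reduces to the positive definite case in a lower dimension.)

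**Semilinearity** ([12], many-sorted version). Fix a two-variable sentence. The vectors of cardinalities of the unary predicates in its finite models form a finite union of sets $\{\mathbf a_0+\sum_{i=1}^p x_i\mathbf a_i:\mathbf x\in\mathbb N^p\}$, where the $\mathbf a_i$ are nonnegative integer vectors.

## 3 TWO VARIABLES GIVE LARGE POLYTOPES

In this section $\Omega$ is the set of all worlds.

### 3.1 A MOTIVATING EXAMPLE

The formulas $\mathit{heads}(x)$ and $\mathit{heads}(x)\wedge\mathit{heads}(y)$ have support $\{(k,k^2):0\le k\le n\}$, so their polytope has $n+1$ vertices. Replacing the parabola by a paraboloid gains a factor of about $n$ for each further formula.

To gain $n^2$ for each formula, we make the support fill a lattice inside the Lorentz cone
$$\mathcal C=\{(v_0,\mathbf v')\in\mathbb R\times\mathbb R^r:|\mathbf v'|\le v_0\}$$
up to a height of order $n^2$, without ever leaving the cone.

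### 3.2 THE FORMULAS

Fix $r\ge2$. Let $D=2^r$, $t=4D^2$ and $M=tD=2^{3r+2}$. For $1\le j\le r$, take the standard Clifford matrices
$$\gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(r-j)}.$$
These are symmetric signed permutation matrices with zero diagonal. They square to $I$ and anticommute. Hence
$$\Big(\sum_j u_j\gamma_j\Big)^2=|\mathbf u|^2I,\qquad\operatorname{tr}\gamma_j=0,\qquad\operatorname{tr}(\gamma_i\gamma_j)=D\delta_{ij}.\tag{1}$$
Put $A_j=I_t\otimes\gamma_j$, $G_0=I_M$ and $G_j=I_M+A_j$. Every $G_j$ is symmetric, has entries in $\{0,\pm1\}$, and has ones on the diagonal.

We use $3r+3$ unary predicates to give each domain element $a$ a label $b(a)\in\{1,\dots,M\}$ and a sign $\sigma(a)\in\{\pm1\}$. For $0\le j\le r$, let $\alpha_j(x,y)$ be a quantifier-free formula expressing
$$\sigma(x)\sigma(y)\,G_j[b(x),b(y)]=1\quad\text{or}\quad\big(G_j[b(x),b(y)]=0\text{ and }b(x)<b(y)\big).$$
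Let $\Psi_r=(\alpha_0,\dots,\alpha_r)$. Let $S_n$ be the image of $\operatorname{Supp}(\Psi_r,\Omega)$ under the invertible affine map
$$(N_0,\dots,N_r)\mapsto\big(2N_0-n^2,\ 2(N_1-N_0),\dots,2(N_r-N_0)\big).$$

**Lemma 1.** *There are an even integer $\kappa>0$ and a constant $c>0$ such that, for all even $n$,*
$$\{\kappa\mathbf v:\mathbf v\in\mathcal C\cap\mathbb Z^{r+1},\ v_0\le cn^2\}\subseteq S_n\subseteq\mathcal C.$$

*Proof.* Given a world, define $\boldsymbol\psi\in\mathbb Z^M$ by $\psi_b=\sum_{a:b(a)=b}\sigma(a)$. The vectors that arise are exactly those for which $\|\boldsymbol\psi\|_1$ is even and at most $n$. For all elements $a,a'$, equal or not,
$$\mathbb 1[\alpha_j(a,a')]+\mathbb 1[\alpha_j(a',a)]=1+\sigma(a)\sigma(a')\,G_j[b(a),b(a')].$$
Summing gives $2N(\alpha_j,\omega)=n^2+\boldsymbol\psi^\top G_j\boldsymbol\psi$. So $S_n$ consists of the vectors
$$q(\boldsymbol\psi)=\big(|\boldsymbol\psi|^2,\boldsymbol\psi^\top A_1\boldsymbol\psi,\dots,\boldsymbol\psi^\top A_r\boldsymbol\psi\big).$$
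By (1), the matrix $\sum_j u_jA_j$ has eigenvalues $\pm1$ for every unit vector $\mathbf u$. Hence $q(\boldsymbol\psi)\in\mathcal C$.

Conversely, let $\mathbf v\in\mathcal C\cap\mathbb Z^{r+1}$. By (1), the integer matrix $G=v_0I+\sum_jv_j\gamma_j$ is positive semidefinite. By Voronoi reduction and Carathéodory's theorem, it is a nonnegative combination of at most $D^2$ linearly independent matrices $(U\mathbf z)(U\mathbf z)^\top$.

Multiply this representation by $U^{-1}$ on the left and $U^{-\top}$ on the right. The coefficients are then the unique solution of an integer linear system whose matrix belongs to a finite list. Their denominators therefore divide an integer $s$ that depends only on $D$. Writing $s$ times each coefficient as a sum of four squares gives
$$sG=\sum_{i=1}^t\mathbf z_i\mathbf z_i^\top,\qquad\mathbf z_i\in\mathbb Z^D.$$
For $\boldsymbol\psi=(2\mathbf z_1,\dots,2\mathbf z_t)$, the trace identities in (1) give $q(\boldsymbol\psi)=\kappa\mathbf v$ with $\kappa=4sD$. The number $\|\boldsymbol\psi\|_1$ is even, and its square is at most $M|\boldsymbol\psi|^2=M\kappa v_0$. So $c=1/(M\kappa)$ works. ∎

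### 3.3 COUNTING VERTICES AND FACETS

A polytope that comes close to the sphere in most directions must have many vertices and many facets.

**Lemma 2.** *For every $r\ge2$ there is $\beta>0$ with the following property. Let $R\subseteq\mathbb B\subset\mathbb R^r$ be a polytope with the origin in its interior, and let $0<\eta\le1/2$. Call a unit vector $\mathbf u$ bad if $\mathbf u\cdot\mathbf y<1-\eta$ for all $\mathbf y\in R$. If the bad vectors have measure at most $\beta$, then the numbers of vertices and of facets of $R$ are both $\gtrsim\eta^{-(r-1)/2}$.*

*Proof.* Let $\varphi=\arccos(1-\eta)\asymp\sqrt\eta$. Every unit vector that is not bad lies within angle $\varphi$ of a vertex. This gives the bound for vertices once $\beta\le1/2$.

To a facet with outer unit normal $\mathbf a$ and distance $\cos\theta$ from the origin, assign the closed spherical cap with centre $\mathbf a$ and radius $\theta$. These caps cover the sphere, since no unit vector is interior to $R$.

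Suppose that $\theta>2\varphi$ and that $\mathbf u$ is within angle $\theta/2$ of $\mathbf a$. The set $\{\mathbf y\in\mathbb B:\mathbf u\cdot\mathbf y\ge1-\eta\}$ is the convex hull of unit vectors at angle less than $\theta$ from $\mathbf a$. It lies strictly beyond the facet, so $\mathbf u$ is bad. Thus a constant fraction of every cap with $\theta>2\varphi$ is bad.

By Vitali's covering lemma, these caps have a disjoint subfamily whose threefold enlargements cover their union. The union therefore has measure $O(\beta)$, which is at most $1/2$ for small $\beta$. The remaining caps cover half of the sphere, and each has measure $O(\varphi^{r-1})$. ∎

**Lemma 3.** *For every $r\ge2$ and $\beta>0$ there is $C$ such that the following holds for all large $h$. For every unit vector $\mathbf u\in\mathbb R^r$ outside a set of measure at most $\beta$, some $\mathbf v\in\mathcal C\cap\mathbb Z^{r+1}$ satisfies $0<v_0\le h$ and $\mathbf u\cdot\mathbf v'/v_0\ge1-C/h^2$.*

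*Proof.* Put $\eta=C/h^2$. Let the subscript $\perp$ denote the component orthogonal to $\mathbf u$. Let $B_{\mathbf u}$ be the convex body defined by
$$\frac h2\le v_0\le h,\qquad\frac{\eta h}4\le v_0-\mathbf u\cdot\mathbf v'\le\frac{\eta h}2,\qquad|\mathbf v'_\perp|\le\frac{\sqrt\eta\,h}4.\tag{2}$$
For $\eta\le1/2$, its points satisfy $\mathbf u\cdot\mathbf v'/v_0\ge1-\eta$ and $v_0^2-(\mathbf u\cdot\mathbf v')^2\ge\eta h^2/8\ge|\mathbf v'_\perp|^2$. So any integer point of $B_{\mathbf u}$ will do.

Suppose there is none. By flatness, some nonzero integer form
$$a_0v_0-\mathbf a'\cdot\mathbf v'=(a_0-\mathbf a'\cdot\mathbf u)v_0+(\mathbf a'\cdot\mathbf u)(v_0-\mathbf u\cdot\mathbf v')-\mathbf a'_\perp\cdot\mathbf v'_\perp$$
varies by $O(1)$ over $B_{\mathbf u}$. Hence, with constants independent of $C$,
$$|a_0-\mathbf a'\cdot\mathbf u|\lesssim1/h,\qquad|\mathbf a'\cdot\mathbf u|\lesssim h/C,\qquad|\mathbf a'_\perp|\lesssim C^{-1/2}.$$
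The integer $a_0^2-|\mathbf a'|^2$ is then $O(1/C+1/h^2)$, so it is zero when $C$ and $h$ are large. We may therefore take $\mathbf a=(a_0,\mathbf a')$ primitive, with $0<a_0=|\mathbf a'|\lesssim h/C$. The first inequality now places $\mathbf u$ within angle $O((a_0h)^{-1/2})$ of $\mathbf a'$.

Let $\mathbf a\ne\mathbf b$ be primitive vectors on the boundary of $\mathcal C$ with $a_0,b_0\in[k,2k]$. Then $a_0b_0-\mathbf a'\cdot\mathbf b'$ is a positive integer, so the angle between $\mathbf a'$ and $\mathbf b'$ is $\gtrsim1/k$. There are thus $O(k^{r-1})$ such vectors. Summing over powers of two $k\lesssim h/C$, the exceptional $\mathbf u$ have measure
$$\lesssim\sum_kk^{r-1}(kh)^{-(r-1)/2}\lesssim C^{-(r-1)/2}.$$
This is at most $\beta$ for large $C$. ∎

**Theorem 1.** *For every $m\ge3$ there are $m$ quantifier-free two-variable formulas over $3m$ unary predicates whose relational marginal polytope, for even $n$ and with no hard constraints, has $\Omega(n^{2m-4})$ vertices and $\Omega(n^{2m-4})$ facets.*

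*Proof.* Take $\Psi_r$ with $r=m-1$, and let $h=cn^2$. By Lemma 1, the origin is a vertex of $\operatorname{conv}S_n$. Let $R$ be the section at $v_0=1$ of the cone generated by $S_n$. Then $R\subseteq\mathbb B$, and $R$ contains $\mathbf v'/v_0$ for every nonzero integer point $\mathbf v\in\mathcal C$ with $v_0\le h$. In particular, it contains the origin in its interior for large $n$.

By Lemmas 2 and 3, the numbers of vertices and of facets of $R$ are $\gtrsim h^{r-1}\asymp n^{2m-4}$. Vertices of $R$ correspond to edges of $\operatorname{conv}S_n$ at the origin, and these edges end in distinct vertices. Facets of $R$ correspond to facets through the origin. ∎

## 4 TWO VARIABLES CANNOT GIVE MUCH MORE

In this section $\Psi$ is any fixed list of $m$ two-variable formulas, $\Omega$ is the set of models on $\Delta$ of a fixed two-variable sentence $\Gamma$, and $P=P(\Psi,\Omega)$.

We first show that the vertices of $P$ are values of quadratic maps. We deduce that most linear objectives have few nearly optimal vertices. We then bound the size of any lattice polytope with this property.

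### 4.1 VERTICES ARE VALUES OF QUADRATIC MAPS

**Lemma 4.** *There is a finite family of pairs $(Q,\ell)$, independent of $n$, such that:*

1. *$Q:\mathbb Z^p\to\mathbb Z^m$ is a polynomial map of degree at most two, and $\ell(\mathbf x)=\ell_0+\sum_i\ell_ix_i$ has integer coefficients $\ell_0\ge0$ and $\ell_1,\dots,\ell_p\ge1$;*
2. *for $X=\{\mathbf x\in\mathbb N^p:\ell(\mathbf x)=n\}$ we have $Q(X)\subseteq\operatorname{Supp}(\Psi,\Omega)$;*
3. *every vertex of $P$ lies in one of the sets $Q(X)$.*

*Proof.* Express all quantifiers by $\exists^{\ge c}$ and negation. Working from the inside out, replace each quantified subformula by a fresh unary predicate $\xi$ with a definition
$$\forall x\,\big(\xi(x)\Leftrightarrow\exists^{\ge c}y\,\chi(x,y)\big),$$
where $\chi$ is quantifier-free. Every world has a unique expansion satisfying these definitions.

In an expanded world, the *type* of an element lists the values of the atoms involving only that element. The *table* of a pair of distinct elements lists the values of the atoms involving both. The truth values of $\Gamma$ and of the sentences in $\Psi$ can be read from the type of any element. The count vector is the sum of three parts:

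- a vector $\mathbf e$ recording the values of the sentences in $\Psi$;
- a contribution from each element, determined by its type;
- a contribution from each unordered pair, determined by its types and table.

*Step 1: at a vertex, most pairs behave alike.* Take a world attaining a vertex $\mathbf y$. For each element $a$ and each definition, choose $c$ witnesses $b\ne a$ of $\chi(a,b)$, or all of them if there are fewer. Mark the pairs $\{a,b\}$ chosen in this way. Assign each marked pair to one element that marked it. Each element then owns at most $k=O(1)$ pairs.

Let $\{a,b\}$ and $\{a',b'\}$ be unmarked, where $a,a'$ have the same type and so do $b,b'$. Copying the table of $(a',b')$ onto $(a,b)$ preserves all definitions. Indeed, if $\xi(a)$ holds, then $a$ keeps enough witnesses. If $\xi(a)$ fails, then so does $\xi(a')$. All witnesses of $a'$ other than $a'$ itself were then marked, so $\chi(a',b')$ is false and $a$ gains no witness. The same argument applies to $b$.

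The types have not changed, so the new world still satisfies $\Gamma$. If the contributions of the two pairs differed by $\mathbf d\ne\mathbf0$, copying in either direction would put both $\mathbf y+\mathbf d$ and $\mathbf y-\mathbf d$ in $P$. This is impossible for a vertex. So all unmarked pairs with types $i,j$ make the same contribution $\mathbf b_{ij}$. If there are no such pairs, set $\mathbf b_{ij}=\mathbf0$.

*Step 2: describing such worlds.* Fix one of the finitely many choices of $\mathbf e$ and $(\mathbf b_{ij})$. Add binary predicates $O_1,\dots,O_k$ to link elements to the partners in the pairs they own. A two-variable sentence can state that:

- the definitions and $\Gamma$ hold, and the sentences in $\Psi$ have the values $\mathbf e$;
- each $O_l$ is an irreflexive partial function, and no unordered pair is linked twice;
- every unlinked pair with types $i,j$ contributes $\mathbf b_{ij}$;
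- further unary predicates record each element's type and, for each $l$, the difference between the contribution of its $O_l$-pair and the corresponding $\mathbf b_{ij}$ (zero if it has no such pair).

Consider a model of this sentence with $n_i$ elements of type $i$. Its count vector is
$$\mathbf e+\sum_{i<j}n_in_j\mathbf b_{ij}+\sum_i\binom{n_i}2\mathbf b_{ii}$$
plus an integer linear function of the cardinalities of the unary predicates. Its domain size is $\sum_in_i$.

Substituting the parametrizations given by semilinearity yields the pairs $(Q,\ell)$, and property 2 holds. We discard zero periods $\mathbf a_i$. Every other period increases the domain size, because all cardinalities are bounded by that size. This gives property 1. Property 3 follows from Step 1. ∎

### 4.2 FEW VERTICES ARE NEARLY OPTIMAL

For any $\mathbf u\in\mathbb R^m$ and $\mathbf y\in P$, define
$$\operatorname{gap}_{\mathbf u}(\mathbf y)=\max_{\mathbf y'\in P}\mathbf u\cdot\mathbf y'-\mathbf u\cdot\mathbf y.$$
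Let $W_L$ be the set of all $\mathbf u$ for which more than $L$ vertices have gap at most $1$.

**Lemma 5.** *There is a positive integer $L\lesssim(\log n)^{O(1)}$ such that*
$$\operatorname{vol}(W_L\cap\rho\mathbb B)\lesssim L\rho^{m-1}\qquad\text{for all }\rho>0.\tag{3}$$

*Proof.* Choose for each vertex one representation $Q(\mathbf x)$ from Lemma 4. Put two vertices in the same *class* if they use the same pair $(Q,\ell)$ and their parameter vectors agree, in each coordinate, in parity and in binary length (zero has length zero). Since $x_i\le n$, the number $L$ of classes is polylogarithmic in $n$.

Fix a class with at least two vertices. For distinct members $\mathbf y=Q(\mathbf x)$ and $\mathbf y'=Q(\mathbf x')$, put $\mathbf z=(\mathbf x-\mathbf x')/2\in\mathbb Z^p$. For *every* member $\mathbf y''=Q(\mathbf x'')$ we have $|z_i|\le x''_i$ and $\ell(\mathbf x''\pm\mathbf z)=n$. So $\mathbf x''\pm\mathbf z\in X$.

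As $Q$ is quadratic, the second difference
$$\mathbf d=Q(\mathbf x''+\mathbf z)+Q(\mathbf x''-\mathbf z)-2Q(\mathbf x'')\in\mathbb Z^m$$
does not depend on the point at which it is taken. Consequently
$$\mathbf y''+\frac{\mathbf d}2\in P,\qquad\frac{\mathbf y+\mathbf y'}2-\frac{\mathbf d}2=Q(\mathbf x-\mathbf z)\in P.\tag{4}$$
If $\mathbf d$ were zero, the vertex $\mathbf y$ would be the midpoint of the points $Q(\mathbf x\pm\mathbf z)$, and so equal to both. Then (4) would give $\mathbf y=\mathbf y'$. Therefore $|\mathbf d|\ge1$.

Let $g(\mathbf u)=\max\mathbf u\cdot\mathbf d/|\mathbf d|$, where the maximum is over all pairs in the class.

- If $g(\mathbf u)>2$, the first part of (4) shows that every member of the class has gap greater than $1$.
- If $g(\mathbf u)<-2$, the second part shows that any two members have average gap greater than $1$.

In both cases at most one member has gap at most $1$. Hence $W_L$ is covered by the sets $\{|g|\le2\}$, one for each class.

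The function $g$ is convex, and its gradient has norm $1$ almost everywhere. So, almost everywhere, its derivative in one of the $2m$ signed coordinate directions is at least $1/\sqrt m$. On a line in that direction, the points where this holds form a half-line, the whole line, or the empty set. Among them, those with $|g|\le2$ have total length at most $4\sqrt m$. Fubini's theorem gives $\operatorname{vol}(\{|g|\le2\}\cap\rho\mathbb B)\lesssim\rho^{m-1}$. Summing over the classes proves (3). ∎

### 4.3 IMPROVING ON ANDREWS' BOUND

The next lemma makes no reference to logic.

**Lemma 6.** *Let $m,H\ge2$ and $L\ge1$ be integers. A full-dimensional lattice polytope $P\subseteq[0,H]^m$ satisfying (3) has size*
$$\lesssim L^{m+1}H^{(m-1)^2/m}\log H.$$

*Proof.* Replace $P$ by $P+[0,H]^m$ and $L$ by $2^mL$. The normal fan is refined, so the size does not decrease. Every new vertex is a sum of vertices of the two summands, and gaps add, so (3) still holds. Now $P$ contains a ball of radius $H/2$ and lies in $[0,2H]^m$. We may assume that $P$ has more than $L$ vertices, since otherwise its size is at most $L+L^m$.

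We count vertices and facets separately, by the same argument. Below, *face* means a face of the kind being counted. Write $K(\mathbf u,s)=\{\mathbf y\in P:\operatorname{gap}_{\mathbf u}(\mathbf y)\le s\}$ for a cap. Recall that a full-dimensional lattice simplex has volume at least $1/m!$.

*Step 1: a cap for each face.* We choose a vector $\mathbf u_F$, maximized exactly on the face $F$, such that every cap $K(\mathbf u_F,s)$ containing a second face has volume at least $1/m!$.

For a facet, an outer normal works. For a vertex, consider the convex hull of all other vertices. If it is full-dimensional, take the hyperplane of one of its facets that has $F$ strictly beyond it. Otherwise take its affine hull, which is a hyperplane missing $F$. Let $\mathbf u_F$ be normal to this hyperplane and point towards $F$. A cap containing a second vertex then contains a lattice simplex with apex $F$ and base in the hyperplane.

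Let $s_F>0$ be the least $s$ for which $K(\mathbf u_F,s)$ both contains more than $L$ vertices and has volume at least $1/m!$. Rescale $\mathbf u_F$ so that $s_F=2m+3$. The cap at height $2m+2$ fails one of the two conditions. A facet is determined by $m$ of its vertices, so in either case
$$K(\mathbf u_F,2m+2)\text{ contains at most }L^m\text{ faces.}\tag{5}$$

Put $K_F=K(\mathbf u_F,1)$, $\nu_F=\operatorname{vol}K_F$ and $\rho_F=|\mathbf u_F|$, and write $\operatorname{gap}_F$ for $\operatorname{gap}_{\mathbf u_F}$. Shrinking $K(\mathbf u_F,2m+3)$ towards a point of $F$ shows that $\nu_F\gtrsim1$. Take a John ellipsoid $\mathbf c_F+E_F$ of $K_F$, and define
$$M_F=\mathbf c_F+\tfrac12E_F,\qquad U_F=\mathbf u_F+\tfrac1{4m}E_F^\circ.$$
Then $\operatorname{vol}M_F\asymp\nu_F$ and $\operatorname{vol}U_F\asymp1/\nu_F$. We will pack the sets $M_F$ near the boundary of $P$, and the sets $U_F$ into a dilate of $W_L$.

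*Step 2: packing the sets $M_F$.* Suppose $\mathbf w\in M_F\cap M_G$. The affine function $\operatorname{gap}_F$ is at most $1$ at $\mathbf w$ and is nonnegative on $\mathbf w+\frac12E_G\subseteq P$. So $|\mathbf u_F\cdot\mathbf e|\le2$ for all $\mathbf e\in E_G$. Since $G\subseteq\mathbf w+(m+\frac12)E_G$, we get $G\subseteq K(\mathbf u_F,2m+2)$. By (5), no point lies in more than $L^m$ of the sets $M_F$.

Every point of $K_F$ is within distance $1/\rho_F$ of the boundary of $P$. The part of $P$ within distance $\delta$ of its boundary has volume $\lesssim\delta H^{m-1}$. Writing $\mathcal F_\rho$ for the set of faces with $\rho\le\rho_F<2\rho$, we obtain
$$\sum_{F\in\mathcal F_\rho}\nu_F\lesssim L^mH^{m-1}/\rho.\tag{6}$$
For a single face the same estimate gives $1\lesssim\nu_F\lesssim H^{m-1}/\rho_F$. Also, $2m+3\le\max_P\operatorname{gap}_F\lesssim H\rho_F$. So $1/H\lesssim\rho_F\lesssim H^{m-1}$, and $O(\log H)$ of the sets $\mathcal F_\rho$ cover all faces.

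*Step 3: packing the sets $U_F$.* Fix $\mathbf y_F\in F$ and $\mathbf u\in U_F$. For $\mathbf y\in K_F$ we have $\mathbf y-\mathbf y_F\in2mE_F$, so $|(\mathbf u-\mathbf u_F)\cdot(\mathbf y-\mathbf y_F)|\le\frac12$. Shrinking an arbitrary $\mathbf y\in P$ towards $\mathbf y_F$ until it enters $K_F$ gives
$$|(\mathbf u-\mathbf u_F)\cdot(\mathbf y-\mathbf y_F)|\le\tfrac12\big(1+\operatorname{gap}_F(\mathbf y)\big).$$
It follows that $\operatorname{gap}_{\mathbf u}(\mathbf y_F)\le\frac12$, and then that
$$\tfrac12\big(\operatorname{gap}_F(\mathbf y)-1\big)\le\operatorname{gap}_{\mathbf u}(\mathbf y)\le2\operatorname{gap}_F(\mathbf y)+1\qquad(\mathbf y\in P).\tag{7}$$

If $\mathbf u\in U_F\cap U_G$, applying (7) to $G$ and then to $F$ gives $G\subseteq K(\mathbf u_F,3)$. By (5), no point lies in more than $L^m$ of the sets $U_F$. Moreover, more than $L$ vertices have $\operatorname{gap}_F\le2m+3$, so (7) gives $U_F\subseteq(4m+7)W_L$.

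The cap $K_F$ contains the copy of $P$ shrunk towards $\mathbf y_F$ by the factor $\max_P\operatorname{gap}_F\lesssim H\rho_F$. Hence $K_F$, and with it $E_F$, contains a ball of radius $\gtrsim1/\rho_F$. Since $E_F$ is symmetric, this gives $U_F\subseteq O(\rho_F)\mathbb B$. Now (3) yields
$$\sum_{F\in\mathcal F_\rho}\frac1{\nu_F}\lesssim L^{m+1}\rho^{m-1}.\tag{8}$$

*Step 4: combining the two packings.* Let $J=|\mathcal F_\rho|>0$. By Markov's inequality, some $F\in\mathcal F_\rho$ has both $\nu_F$ and $1/\nu_F$ at most three times their averages. For this face, (6) and (8) give
$$1\lesssim\nu_F^{m-2}=\nu_F^{m-1}\cdot\frac1{\nu_F}\lesssim\left(\frac{L^mH^{m-1}}{\rho J}\right)^{m-1}\frac{L^{m+1}\rho^{m-1}}J=\frac{L^{m^2+1}H^{(m-1)^2}}{J^m}.$$
So $J\lesssim L^{m+1}H^{(m-1)^2/m}$. Summing over $O(\log H)$ values of $\rho$ finishes the proof. ∎

**Theorem 2.** *Let $\Psi$ be a fixed list of $m\ge2$ two-variable formulas, and let $\Omega$ be the set of models of a fixed two-variable sentence on a domain of size $n$. Counting quantifiers are allowed and constants are not. Then the relational marginal polytope has*
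$$O\big(n^{2m-4+2/m}(\log n)^{C}\big)$$
*vertices and facets, where $C$ depends only on the formulas and the sentence.*

*Proof.* Let $m'=\dim P$. The case $m'\le1$ is trivial. Otherwise keep $m'$ formulas whose coordinates map $P$ injectively into $\mathbb R^{m'}$. This preserves the size, and there are only finitely many possible sublists. Lemmas 5 and 6 with $H=n^2$ give the exponent
$$2(m'-1)^2/m'\le2(m-1)^2/m=2m-4+2/m.\qquad∎$$

**Remark 1.** For $m=2$ the bound is $n\operatorname{polylog}n$, whereas Andrews' bound is $n^{4/3}$. The example in Section 3.1 shows that the exponent $1$ is exact.

## 5 WHAT DOES A CARDINALITY CONSTRAINT CHANGE?

A cardinality constraint prescribes the number of true groundings of a formula, and this number may depend on $n$. Complex weights can impose such constraints through the Kronecker delta construction of [13], and two-variable inference remains domain-liftable with them [14]. Theorem 2 fails as soon as one is allowed.

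**Theorem 3.** *For every $m\ge2$ there are $m$ quantifier-free two-variable formulas over unary predicates, and one cardinality constraint on a further such formula, whose relational marginal polytope has $\Theta(n^{2m(m-1)/(m+1)})$ vertices and $\Theta(n^{2m(m-1)/(m+1)})$ facets for even $n$.*

*Proof.* The upper bound is Andrews'. For the lower bound, use Section 3.2 with $r=m$ and $h=\lfloor cn^2\rfloor$. Take the formulas $\alpha_1,\dots,\alpha_m$ and the constraint $N(\alpha_0,\omega)=(n^2+\kappa h)/2$. By Lemma 1, the polytope is affinely equivalent to a polytope $R\subseteq\mathbb B$ that contains $\mathbf v'/h$ for all $\mathbf v'\in\mathbb Z^m$ with $|\mathbf v'|\le h$.

The rest follows the flatness approach of Bárány and Larman [4]. Put $\eta=Ch^{-2m/(m+1)}$. If $\mathbf u$ is bad in the sense of Lemma 2, the slice $v_0=h$ of (2) contains no integer point. Flatness then gives a nonzero $\mathbf a\in\mathbb Z^m$ with $|\mathbf a\cdot\mathbf u|\lesssim1/(\eta h)$ and $|\mathbf a_\perp|\lesssim1/(\sqrt\eta\,h)$. So the bad vectors have measure
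$$\lesssim\sum_{0<|\mathbf a|\lesssim1/(\eta h)}\big(\sqrt\eta\,h|\mathbf a|\big)^{-(m-1)}\lesssim h^{-m}\eta^{-(m+1)/2}=C^{-(m+1)/2}.$$
For large $C$, Lemma 2 gives $\gtrsim h^{m(m-1)/(m+1)}$ vertices and as many facets. ∎

## 6 HOW MANY ORACLE CALLS ARE NEEDED?

With weights $\lambda_j$ on the formulas, a WFOMC oracle evaluates
$$Z(\boldsymbol\lambda)=\sum_{\omega\in\Omega}\prod_j\lambda_j^{N(\alpha_j,\omega)}.$$
Let $b=n^2+1$, and let $\tau=2^{O(n^2)}$ be eight times the number of all worlds.

If exact answers are available, a standard substitution reduces the number of calls to one. For $\lambda_j=\tau^{b^{j-1}}$, the base-$\tau$ digits of $Z$ count the worlds with each count vector. This only moves the work into one very long answer, and the time lower bound from Theorem 1 still applies.

We therefore count calls to an *approximate oracle*. It takes positive rational weights and returns any number in $[Z/2,2Z]$.

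**Theorem 4.**

1. *In the setting of Theorem 2, the polytope can be constructed in polynomial time with $n^{2m-4+2/m}\operatorname{polylog}n$ calls to an approximate oracle.*
2. *Consider a deterministic algorithm that learns about $\Omega$ only through an approximate oracle and constructs the polytope correctly for every $\Omega$. For the formulas of Theorem 1, even $n$, and $\Omega$ the set of all worlds, it needs $\Omega(n^{2m-4})$ calls in the worst case.*

*Proof.* For part 1, let $\mathbf c$ be an integer vector with polynomially bounded entries, and put $\mathbf a=b^m\mathbf c+(1,b,\dots,b^{m-1})$. The maximum $\mu$ of $\mathbf a\cdot\mathbf y$ over $P$ is attained at a single vertex. This vertex also maximizes $\mathbf c\cdot\mathbf y$, and its coordinates are the base-$b$ digits of $\mu\bmod b^m$. With $\lambda_j=\tau^{a_j}$, the oracle's answer lies in $[\tau^\mu/2,\tau^{\mu+1}/4]$ and so determines $\mu$. One call thus returns an optimal vertex, and all numbers involved have polynomial length.

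We now use the standard probing method [8, 10]. First find the affine hull of $P$ with $O(m)$ calls. Then maintain the convex hull of the vertices found so far, and query an outer normal of a facet that is not yet confirmed. The answer either confirms a facet of $P$ or gives a new vertex. Theorem 2 bounds the number of calls.

For part 2, answer every call exactly. In each call, at most one count vector accounts for more than half of $Z$. If there are fewer calls than vertices, some vertex never does so. Delete all worlds with that count vector. The polytope changes, but all the answers remain valid. So the algorithm is wrong on one of the two instances. ∎

## 7 RELATED WORK

Relational marginal polytopes were introduced in [17]. Polynomial-time constructions were given for quantifier-free two-variable formulas in [15], and with a WFOMC oracle in [16] and [13]. These papers bound the number of vertices by the number of possible count vectors. Optimizing a linear form by means of very large weights, as in Theorem 4, is an idea from [16].

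Pachter and Sturmfels [19] applied Andrews' theorem to graphical models with a fixed number of parameters. Bárány and Larman [4] showed that it is sharp for the integer hull of a ball. The new part of Theorem 3 is the realization of such a polytope by fixed formulas and one constraint.

Several ingredients of Theorems 1 and 2 are known. Clifford matrices are used to embed the Lorentz cone in the positive semidefinite cone in, for example, [20]. Representations of a fixed multiple of an integral form as a sum of squares are studied in [6]. Lemma 3 is close to the Dirichlet-type theorem for spheres in [11].

Grouping integer points by binary length comes from vertex bounds for integer hulls [9, 7]. Comparing a point with $\mathbf x\pm\mathbf z$ is a common device in integer quadratic programming [18, 2]. The cap packings in Lemma 6 follow the Macbeath-region method of [4], and pairing a cap with a polar body appears in [3]. To our knowledge, estimate (3), and the resulting improvement on Andrews' bound for quadratic images of lattice points, are new.

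## 8 CONCLUSIONS

We asked how far the $n^{2m}$ cost of constructing two-variable relational marginal polytopes can be reduced. For $m\ge3$ fixed constant-free formulas, the worst-case size of the polytope has an exponent between $2m-4$ and $2m-4+2/m$. For $m=2$ the exponent is $1$. The lower bound already holds for quantifier-free formulas over unary predicates, and counting quantifiers can add at most $2/m$ to it. One cardinality constraint raises the exponent to exactly $2m-4+4/(m+1)$.

We have not determined the exact exponent for $m\ge3$ without cardinality constraints.
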